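# A Prominence Law for the Onset of Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral parametrization of Yang, Simon and Bernstein assigns an initialization scale and a learning rate to weight matrices of every shape. We ask how long a network so parametrized waits before it learns, when its layers grow at different rates. The answer depends on the *topographic prominences* $\rho_1\ge\rho_2\ge\cdots$ of the peaks in the sequence of widths. Under gradient flow, the features barely move for a time of order $\sqrt{\rho_3\rho_4\cdots}\,(1+\log(\rho_2/\rho_3))$. This lower bound holds for all widths, all datasets and Lipschitz activations that fix zero. It is attained by linear networks of every shape, and by ReLU networks with alternating wide and narrow layers trained on one example. In linear networks, spectral normalization of the updates removes the delay.

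## 1 Introduction

Scaling up a neural network requires a rule for how its hyperparameters change with width. Maximal update parametrization ($\mu$P) supplies one under which hidden features keep evolving as all hidden layers widen together (Yang & Hu, 2021). Yang, Simon & Bernstein (2023) recast this rule as a *spectral condition*: every weight matrix and every update should have spectral norm of order $\sqrt{\texttt{fan-out}/\texttt{fan-in}}$. They give two implementations. One normalizes the updates directly. The other, the *spectral parametrization*, uses Gaussian weights with standard deviations and learning rates

$$\sigma_\ell=\frac1{\sqrt{n_{\ell-1}}}\min\Big\{1,\sqrt{\frac{n_\ell}{n_{\ell-1}}}\Big\},\qquad \eta_\ell=\frac{n_\ell}{n_{\ell-1}}.\tag{1}$$

These formulas apply to any widths $n_0,\dots,n_L$. Their derivation, however, assumes that only the last layer narrows and that one step changes the loss by order one. Networks with bottlenecks or low-rank factorized layers narrow and widen repeatedly. We ask: *how long does feature learning take to start, as a function of the widths?*

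### 1.1 Road map

Picture the widths $n_0,\dots,n_L$, with $n_L=1$, as a mountain range. The prominence of a summit measures how far one must descend from it to reach higher ground.

> **Definition 1 (Prominence).** Call layer $j$ *higher* than layer $i$ if $n_j>n_i$, or if $n_j=n_i$ and $j>i$. Set
> $$\operatorname{col}(i)=\max_{j\text{ higher than }i}\ \min_{\ell\text{ between }i\text{ and }j}n_\ell,$$
> with endpoints included, and $\operatorname{col}(i)=1$ for the highest layer. The *prominence* of layer $i$ is $n_i/\operatorname{col}(i)$. Write the prominences in decreasing order as $\rho_1\ge\rho_2\ge\cdots$.

A layer with a higher neighbor has prominence one. Our main finding is the following law, which Theorems 1–3 make precise.

> **The prominence law.** Under the spectral parametrization, the initial plateau lasts a time of order
> $$\tau=\sqrt{\rho_3\rho_4\cdots\rho_L}\,\Big(1+\log\frac{\rho_2}{\rho_3}\Big).$$

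A second peak therefore costs a logarithm, and each further peak costs the square root of its prominence. Here are some examples with $n_0=n_L=1$.

| Hidden widths | Prominences above one | Order of $\tau$ |
|---|---|---|
| $n,\ n,\ n,\ \sqrt n,\ \sqrt n$ | $n$ | $1$ |
| $n,\ \sqrt n,\ n,\ n,\ \sqrt n$ | $n,\ \sqrt n$ | $\log n$ |
| $n,\ \sqrt n,\ n,\ \sqrt n,\ n$ | $n,\ \sqrt n,\ \sqrt n$ | $n^{1/4}$ |
| $n^5,\ n^3,\ n^4,\ n,\ n^5,\ n,\ n^5$ | $n^5,\ n^4,\ n^4,\ n$ | $n^{5/2}$ |

The first three rows use the same widths in different orders. The last shows that the law is not local: the first peak is measured from the valley of width $n$, three layers away.

### 1.2 Summary of contributions

- We prove that features cannot move appreciably before time of order $\tau$, whatever the widths and the data (Theorem 1).
- We prove matching upper bounds for linear networks of every shape (Theorem 2), and for ReLU networks with any number of peaks (Theorem 3).
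- We show that the two implementations of the spectral condition can differ in speed by a power of the width (Theorem 4).

## 2 Preliminaries

**Model.** We study MLPs of depth $L\ge3$ with $h_1=W_1x$, $h_\ell=W_\ell\phi(h_{\ell-1})$ and scalar output $f=h_L$. The activation $\phi$ is smooth or piecewise linear, is $1$-Lipschitz, and has $\phi(0)=0$. The dataset is finite, with $\|x\|_2\le\sqrt{n_0}$ and $|y|\le1$. We write $\hat{\mathbb E}$ for the average over it. The loss is $\mathcal L=\frac12\hat{\mathbb E}(f-y)^2$.

Weights are initialized according to (1) and follow $\dot W_\ell=-\eta_\ell\nabla_{W_\ell}\mathcal L$. The *plateau length* $T_\gamma$ is the first time at which the loss has fallen by $\gamma$.

**Norms and constants.** We write $\|\cdot\|_*$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Fix a failure probability $\zeta>0$. Constants $c,C$, and those hidden by $\Theta$, depend only on $L$, $\zeta$ and the number $b_0$ in Theorem 2. Each proof intersects a bounded number of events. Saying that one holds *with good probability* means that the constants can be chosen to make its failure probability any prescribed fraction of $\zeta$.

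**Natural units.** Put $A_\ell=\sqrt{n_{\ell-1}/n_\ell}\,W_\ell$ and $\theta=(A_1,\dots,A_L)$. In the proofs we divide inputs by $\sqrt{n_0}$, and write $x_0$ for the rescaled input, $x_\ell=\phi(h_\ell)/\sqrt{n_\ell}$ and $x_L=f$. Each $x_\ell$ is then the image of $A_\ell x_{\ell-1}$ under a $1$-Lipschitz map fixing zero.

The initial matrix $A^0_\ell$ has independent $\mathcal N(0,1/N_\ell)$ entries, where $N_\ell=\max(n_{\ell-1},n_\ell)$. With good probability all $\|A_\ell^0\|_*\le C$. Training becomes $\dot\theta=-\nabla\mathcal L$, and we write $D=\theta-\theta^0$. The flow satisfies

$$\mathcal L(t)-\mathcal L(t')=\int_t^{t'}\|\dot\theta\|_F^2.\tag{2}$$

For piecewise linear $\phi$ we mean any solution of the Clarke inclusion $\dot\theta\in-\partial\mathcal L$. Then (2) still holds, and $\|\dot\theta\|_F=\operatorname{dist}(0,\partial\mathcal L)$ almost everywhere (Davis et al., 2020).

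**Scales.** Let $\varepsilon_j=\rho_j^{-1/2}$. Adjacent layers cannot both have prominence above one, so $\varepsilon_1\le\dots\le\varepsilon_L=1$. Define

$$\pi_k=\prod_{j=k+1}^L\varepsilon_j,\qquad H(s)=\prod_{j=2}^L(\varepsilon_j+s),\qquad F(s)=(\varepsilon_1+s)H(s).$$

We have $H(s)=\Theta(\pi_2(\varepsilon_2+s))$ for $s\le\varepsilon_3$, and $H(s)\ge\pi_3s^2$ always. Hence

$$\int_0^1\frac{ds}{H(s)}=\Theta(\tau).\tag{3}$$

## 3 The prominences determine the length of the plateau

### 3.1 Warmup: a product of scalars

Run gradient ascent on $w_1w_2\cdots w_L$ from $w_j=\varepsilon_j$. As in Saxe et al. (2014), the quantity $w_j^2-\varepsilon_j^2$ is the same for every $j$. Setting $s=w_1-\varepsilon_1$ gives $w_j=\Theta(\varepsilon_j+s)$ and $\dot s=\Theta(H(s))$. By (3), it takes time $\Theta(\tau)$ to reach $s=1$. We will show that a network behaves like this product, although none of its matrices is small.

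#### 3.1.1 Key intuitions

**A peak acts as one small factor.** In a linear block with widths $m\to n\to m$ and $m\ll n$, both matrices have spectral norm of order one. Their product has norm only of order $\sqrt{m/n}$. Moving the weights by $s$ can change this product by order $s$.

**Peaks can be nested.** A narrow layer confines the signal to a low-dimensional set, and the effect persists through later layers. We therefore track both the size and the dimension of the set of possible signals. This is how distant valleys enter the answer.

### 3.2 Lower bound: nonlinear networks of any shape

The main estimate controls the output on a whole neighborhood of the initialization. It is proved in Appendix A.2.

**Proposition 1.** *For every input and every $\delta\ge0$,*
$$\mathbb E\sup_{\max_\ell\|D_\ell\|_*\le\delta}|f(x;\theta^0+D)|\le CF(\delta).$$

**Theorem 1.** *Let $0<\delta\le1$. With probability at least $1-\zeta$, for all $t\le c\delta^2\tau$, all layers and all training inputs,*
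$$\|W_\ell(t)-W_\ell(0)\|_F\le\delta\sqrt{n_\ell/n_{\ell-1}},\qquad\|h_\ell(t)-h_\ell(0)\|_2\le C\delta\sqrt{n_\ell}.$$
*In particular, for each $\gamma\in(0,1]$ we have $T_\gamma\ge c\gamma^2\tau$ with probability at least $1-\zeta$.*

*Proof.* Let $B(r)$ be the dataset average of the supremum in Proposition 1 at radius $r$. When all $\|A_\ell^0\|_*\le C$, the loss varies by at most $CB(r)$ on the ball $\|D\|_F\le r\le1$.

Put $I=1+\lfloor\log_2(\varepsilon_3/\varepsilon_2)\rfloor$ and $r_i=2^{-i}\delta\varepsilon_3$ for $0\le i<I$. Since $\varepsilon_2\le r_i/\delta\le\varepsilon_3$,
$$F(r_i)\le F(r_i/\delta)\le2^L\pi_2r_i^2/\delta^2.$$
By Markov's inequality, $\sum_iB(r_i)/r_i^2\le CI\pi_2/\delta^2$ with good probability.

Suppose that $\|D\|_F$ reaches $r_0$. Let $\Delta_i$ be the time between its first visits to $r_i/2$ and to $r_i$. Cauchy–Schwarz and (2) give $r_i^2/4\le C\Delta_iB(r_i)$. Thus
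$$\sum_i\Delta_i\ge\frac{I^2}{\sum_i\Delta_i^{-1}}\ge\frac{c\delta^2I}{\pi_2}\ge c\delta^2\tau.$$
Until then $\|D\|_F\le r_0\le\delta$. The bound on the features follows by induction over layers, and the loss changes by at most $C\delta$. ∎

### 3.3 Upper bounds: linear networks, then ReLU

In linear networks the bound is sharp for every shape. Once the plateau ends, all layers learn features at the intended rate.

**Theorem 2.** *Let $\phi$ be the identity, and suppose $\|\hat{\mathbb E}[yx]\|_2\ge b_0\sqrt{n_0}$ with $b_0>0$. There are constants $\gamma,m_0>0$ such that, if all hidden widths are at least $m_0$, then with probability at least $1-\zeta$,*
$$T_\gamma=\Theta(\tau).$$
*Moreover, at time $T_\gamma$, both $\|W_\ell\|_*$ and $\|\dot W_\ell\|_*$ are $\Theta(\sqrt{n_\ell/n_{\ell-1}})$ at every layer. Both $\|h_\ell\|_2$ and $\|\dot h_\ell\|_2$ are $\Theta(\sqrt{n_\ell})$ in root mean square over the data.*

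For ReLU we treat a family in which the number of peaks and the orders of $\rho_2,\rho_3,\dots$ are unrestricted.

**Theorem 3.** *Let $\phi$ be ReLU, and train on one example with $\|x\|_2=\sqrt{n_0}$ and $y=1$. Let the widths be*
$$(m,M_1,m,M_2,\dots,m,M_p,1),\qquad m\le M_j\le M_p.$$
*There are constants $\gamma,m_0>0$ such that, if $m\ge m_0$, then $T_\gamma=\Theta(\tau)$ with probability at least $1-\zeta$.*

For instance, $p\ge3$ layers of width $M$ separated by layers of width $m$ give a plateau of length $\Theta\big((M/m)^{(p-2)/2}\big)$.

Both proofs rest on approximate homogeneity. At distances between $\varepsilon_k$ and $\varepsilon_{k+1}$ from the initialization, the output behaves like a homogeneous function of degree $k$. Euler's identity then bounds the gradient from below. This avoids estimates of least singular values, which are tiny when two valleys have equal width.

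## 4 Spectral normalization removes the plateau

**Contrast to retuning.** Other choices of $\sigma_\ell$ and constant $\eta_\ell$ do not help if the spectral condition is to hold. For Gaussian weights, the condition fixes $\sigma_\ell$ up to a constant.

It also fixes $\eta_\ell$. Consider a linear or ReLU network on one example. The gradient $\nabla_{A_\ell}f$ has rank at most one and satisfies $\langle A_\ell,\nabla_{A_\ell}f\rangle=f$. Once the output and the residual are both of order one, every $\nabla_{A_\ell}\mathcal L$ is of order one, so the condition on updates forces (1) up to constants. Such constants do not affect the proof of Theorem 1.

**Direct normalization.** The other implementation of Yang, Simon & Bernstein is, in continuous time,

$$\dot W_\ell=-\sqrt{\frac{n_\ell}{n_{\ell-1}}}\,\frac{\nabla_{W_\ell}\mathcal L}{\|\nabla_{W_\ell}\mathcal L\|_*}.\tag{4}$$

Where the gradient vanishes, we allow any velocity with spectral norm at most $\sqrt{n_\ell/n_{\ell-1}}$.

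**Theorem 4.** *Under the hypotheses of Theorem 2, with probability at least $1-\zeta$, every solution of (4) has $T_\gamma\le1$.*

The two implementations thus differ in speed by a factor of order at least $\tau$.

## 5 Related work

**Parametrizations for wide networks.** The spectral condition has been extended to further optimizers (Gupta et al., 2026) and to joint scaling of width and depth (Zheng et al., 2026). Bordelon & Pehlevan (2022, Appendix D.8) treat unequal widths in fixed proportion, where $\tau=\Theta(1)$. Diverging ratios appear in work on finite bottlenecks under the neural tangent parametrization (Littwin et al., 2021) and on low-rank adapters (Hayou et al., 2024). We know of no earlier formula for the training time as a function of an arbitrary sequence of widths.

**Escape from saddles.** Small initialization produces logarithmic plateaus at depth two and polynomial ones at greater depth (Saxe et al., 2014; Jacot et al., 2021). The closest work is that of Rawal & DeWeese (2026), who relate the escape time of nonlinear networks to their layerwise initialization scales. In these works the small parameters are put in through the weights. Here every $\|A_\ell^0\|_*$ is of order one, and the small parameters come from the architecture.

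**Borrowed tools.** Prominences are the bar lengths of persistent homology (Edelsbrunner et al., 2002), here for the log-widths. Lemma 1(b) is a discrete form of the relation between oscillations and trimmed trees in Picard (2008). Gaussian width was propagated through random layers by Giryes et al. (2016). Deducing slow motion from (2) follows Bronsard & Kohn (1990). Our use of Euler's identity adapts the normalized margin argument of Lyu & Li (2020). We also use the feature speed formula of Chizat & Netrapalli (2024), and count ReLU sign changes in the manner of Allen-Zhu et al. (2019).

## 6 Conclusion

The spectral parametrization is set one layer at a time, but the time it takes to learn depends on the whole sequence of widths through its prominences.

Our results concern continuous time, fixed depth and scalar output. The networks have no biases, skip connections or normalization layers, any of which may change the answer. For nonlinear networks the lower bound covers all shapes and datasets, while the upper bound covers only the setting of Theorem 3. Whether ReLU networks attain $\tau$ for every shape remains open.

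## References

Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.

B. Bordelon, C. Pehlevan. Self-consistent dynamical field theory of kernel evolution in wide neural networks. *NeurIPS*, 2022.

L. Bronsard, R. Kohn. On the slowness of phase boundary motion in one space dimension. *Comm. Pure Appl. Math.*, 1990.

L. Chizat, P. Netrapalli. The feature speed formula. *NeurIPS*, 2024.

D. Davis, D. Drusvyatskiy, S. Kakade, J. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 2020.

H. Edelsbrunner, D. Letscher, A. Zomorodian. Topological persistence and simplification. *Discrete Comput. Geom.*, 2002.

R. Giryes, G. Sapiro, A. Bronstein. Deep neural networks with random Gaussian weights: a universal classification strategy? *IEEE Trans. Signal Process.*, 2016.

A. Gupta, M. Ngom, S. Foreman, V. Vishwanath. Extending $\mu$P: spectral conditions for feature learning across optimizers. arXiv:2602.20937, 2026.

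S. Hayou, N. Ghosh, B. Yu. LoRA+: efficient low rank adaptation of large models. *ICML*, 2024.

A. Jacot, F. Ged, B. Şimşek, C. Hongler, F. Gabriel. Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933, 2021.

E. Littwin et al. Implicit acceleration and feature learning in infinitely wide neural networks with bottlenecks. arXiv:2107.00364, 2021.

K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

J. Picard. A tree approach to $p$-variation and to integration. *Ann. Probab.*, 2008.

D. Rawal, M. DeWeese. A theory of saddle escape in deep nonlinear networks. arXiv:2605.01288, 2026.

A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

G. Yang, E. Hu. Tensor Programs IV: feature learning in infinite-width neural networks. *ICML*, 2021.

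G. Yang, J. Simon, J. Bernstein. A spectral condition for feature learning. arXiv:2310.17813, 2023.

C. Zheng, R. Wang, X. Zhang, C. Li. Spectral condition for $\mu$P under width-depth scaling. arXiv:2603.00541, 2026.

## A Proofs

For a bounded set $S$, let $r(S)=\sup_{x\in S}\|x\|_2$ be its radius. Let $w(S)=\mathbb E\sup_{x\in S}\langle\omega,x\rangle$ be its Gaussian width, where $\omega$ is a standard Gaussian vector. We use three standard facts (Vershynin, 2018, Chapters 7–8).

- **Chevet.** A standard Gaussian matrix $\Gamma$ with $n$ rows has $\mathbb E\,r(\Gamma S)\le C(\sqrt n\,r(S)+w(S))$.
- **Sudakov–Fernique.** A $1$-Lipschitz map does not increase $w$.
- **VC bound.** For $M$ independent samples from a distribution on $\mathbb R^m$, the expected largest gap between the empirical and true probabilities of a halfspace is at most $C\sqrt{m/M}$.

### A.1 Prominences

Put $\alpha_\ell=\sqrt{n_\ell/N_\ell}$.

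**Lemma 1.**

*(a) $\alpha_1\cdots\alpha_L=\pi_0$.*

*(b) If $k\le L$ and $u_1\le v_1\le\dots\le u_k\le v_k$, then $\prod_{j\le k}n_{u_j}/n_{v_j}\le\rho_1\cdots\rho_k$.*

*(c) Between two layers $u<u'$ of prominence at least $\rho>1$ lies a layer $v$ with $n_v\le\min(n_u,n_{u'})/\rho$.*

*(d) $\rho_1=\max_\ell n_\ell$. If all hidden widths are at least $m_0$, then $\varepsilon_1\le\varepsilon_2/\sqrt{m_0}$.*

*Proof.* For $\lambda>1$, split $\{\ell:n_\ell\ge\lambda\}$ into maximal intervals. Layer $i$ is the highest layer of such an interval exactly when $\operatorname{col}(i)<\lambda\le n_i$.

(a) Counting right endpoints, the number of intervals is also $\#\{\ell:n_\ell<\lambda\le n_{\ell-1}\}$. Integrating both counts against $d\lambda/\lambda$ gives $\sum_j\log\rho_j=\sum_\ell\log(N_\ell/n_\ell)$.

(b) If $n_{v_j}<\lambda\le n_{u_j}/\rho_k$, the highest layer $i$ in the interval containing $u_j$ satisfies $\operatorname{col}(i)<\lambda\le n_i/\rho_k$. Different such $j$ give different intervals, since the $v_j$ separate them. Integrating,
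$$\sum_{j\le k}\log_+\frac{n_{u_j}}{\rho_kn_{v_j}}\le\sum_i\log_+\frac{\rho_i}{\rho_k}=\sum_{i\le k}\log\frac{\rho_i}{\rho_k}.$$
Now add $k\log\rho_k$ to both sides.

(c) Take the narrowest layer $v$ between them. The lower of $u,u'$ has $\operatorname{col}\ge n_v$.

(d) The first claim is immediate. Any layer other than the highest either has prominence one, or has $\operatorname{col}$ equal to a hidden width. In both cases its prominence is at most $\rho_1/m_0$. ∎

### A.2 Proof of Proposition 1

Let $S_\ell$ be the set of values of $x_\ell$ over all $D$ with $\max_i\|D_i\|_*\le\delta$. It depends only on $A^0_1,\dots,A^0_\ell$. Put
$$r_\ell=\mathbb E\,r(S_\ell),\qquad w_\ell=\mathbb E\,w(S_\ell),\qquad d_\ell=\mathbb E\,r(S_\ell-x^0_\ell),$$
where $x_\ell^0$ is the value at $D=0$. Then $r_0\le1$ and $w_0=d_0=0$.

The set $S_\ell$ lies in a $1$-Lipschitz image of $A_\ell^0S_{\ell-1}$ plus a ball of radius $\delta\,r(S_{\ell-1})$. For a fixed set $S$, conditioning on $\omega$ gives $\mathbb E\,w(A_\ell^0S)=N_\ell^{-1/2}\,\mathbb E\|\omega\|_2\,w(S)\le\alpha_\ell w(S)$. With Chevet and Sudakov–Fernique, this yields

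$$w_\ell\le\alpha_\ell w_{\ell-1}+\delta\sqrt{n_\ell}\,r_{\ell-1},\qquad r_\ell\le C\Big(\alpha_\ell r_{\ell-1}+\frac{w_{\ell-1}}{\sqrt{N_\ell}}\Big)+\delta r_{\ell-1}.$$

Since $w$ is translation invariant, the second bound also holds for $d_\ell$, with $\alpha_\ell d_{\ell-1}$ in place of $\alpha_\ell r_{\ell-1}$.

Define $R_0=1$, $Q_0=0$ and
$$Q_\ell=Q_{\ell-1}+\delta\sqrt{N_\ell}\,R_{\ell-1},\qquad R_\ell=R_{\ell-1}+Q_\ell/\sqrt{n_\ell}.$$
By induction, coordinate by coordinate,
$$(r_\ell,w_\ell,d_\ell)\le C^\ell\alpha_1\cdots\alpha_\ell\,(R_\ell,Q_\ell,R_\ell-1).\tag{5}$$
Unrolling the recursion gives
$$R_\ell=1+\sum_{k\ge1}\delta^k\sum_{1\le e_1\le v_1<e_2\le\dots<e_k\le v_k\le\ell}\ \prod_{j=1}^k\sqrt{N_{e_j}/n_{v_j}}.\tag{6}$$
Each $N_{e_j}$ equals $n_{u_j}$ for some $u_j\in\{e_j-1,e_j\}$. Lemma 1(b) therefore bounds each product by $(\varepsilon_1\cdots\varepsilon_k)^{-1}$. By Lemma 1(a), $r_L\le C\sum_k\pi_k\delta^k\le CF(\delta)$. ∎

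### A.3 Climbing through the scales

All three upper bounds use the following deterministic lemma. Its conclusions are understood to hold as far as the functions are defined.

**Lemma 2.** *Let $K\ge2$ and $\varepsilon_1\le\varepsilon_2/(2K^3)$. Let $\Psi(s)$ be absolutely continuous, and let $G(s)\ge0$ satisfy $\Psi'=G$ almost everywhere. Suppose that:*

*(i) $|\Psi(0)|\le K\pi_0$, and $G(s)\ge\pi_1/K$ for $s\le\varepsilon_2/K$;*

*(ii) whenever $2\le k<L$ and $\max(s,\varepsilon_k)\le\varepsilon_{k+1}/K$, the number $\delta=s+K\varepsilon_k$ satisfies*
$$\delta(1+K\delta^{1/7})\,G(s)\ge k\Psi(s)-K\pi_{k+1}\delta^{k+1}.$$

*Then there are $\kappa=\kappa(K,L)>0$ and $s_*\le1$ such that $G\ge\kappa H$ on $[0,s_*]$ and $\Psi(s_*)\ge\kappa$.*

*Proof.* For $k=2,\dots,L$ we find $s_k\le\varepsilon_k$ and $\kappa_k=\kappa_k(K,L)>0$ such that
$$G\ge\kappa_kH\text{ on }[0,s_k],\qquad\Psi(s_k)\ge\kappa_k\pi_k\varepsilon_k^k.$$
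The case $k=L$ is the lemma.

Take $s_2=\varepsilon_2/K$. On $[0,s_2]$ we have $H\le2^L\pi_1$. By (i),
$$\Psi(s_2)\ge\pi_1\varepsilon_2/K^2-K\pi_1\varepsilon_1\ge\pi_2\varepsilon_2^2/(2K^2).$$

Given $s_k$, put $a=\frac12\kappa_ke^{-7LK}(K+1)^{-L}$ and $\vartheta=a/(K(K+1))$, taking $\kappa_k\le1$. Note that $\pi_{k+1}\varepsilon_{k+1}^{k+1}=\pi_k\varepsilon_{k+1}^k$. If $\varepsilon_k>\vartheta\varepsilon_{k+1}$, we can therefore take $s_{k+1}=s_k$ and $\kappa_{k+1}=\vartheta^L\kappa_k$.

Otherwise take $s_{k+1}=\vartheta\varepsilon_{k+1}$. On $[s_k,s_{k+1}]$, hypothesis (ii) applies, $\Psi>0$, and $\delta\le a\varepsilon_{k+1}/K\le1$. The ratio $Y=\Psi/(\pi_k\delta^k)$ satisfies
$$Y(s_k)\ge\kappa_k(K+1)^{-L},\qquad Y'\ge-kK\delta^{-6/7}Y-K/\varepsilon_{k+1}.$$
Since $\int_0^1\delta^{-6/7}d\delta=7$, Grönwall's inequality gives $Y\ge2a-K\vartheta\ge a$. Substituting into (ii),
$$(K+1)\,\delta G\ge\pi_k\delta^k\,(2a-K\delta/\varepsilon_{k+1})\ge a\pi_k\delta^k.$$
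Also $H(s)\le2^L\pi_k\delta^{k-1}$ on this interval, and $\Psi(s_{k+1})\ge a\vartheta^k\pi_k\varepsilon_{k+1}^k$. This completes the induction. ∎

In each application we first choose a large constant $K$. We then choose $m_0$ so that Lemma 1(d) supplies the hypothesis on $\varepsilon_1$.

### A.4 Linear networks: proofs of Theorems 2 and 4

Put $b=\hat{\mathbb E}[yx_0]$ and $q=\frac12\hat{\mathbb E}f^2$. Up to an additive constant, $-\mathcal L$ equals $\Psi=f(b)-q$. Let $g_\ell=(A_L\cdots A_{\ell+1})^\top$ and $\bar x=\hat{\mathbb E}[(y-f)x_0]$. Then
$$\nabla_\ell\Psi=g_\ell\,x_{\ell-1}(\bar x)^\top.\tag{7}$$
This has rank at most one, so its spectral, Frobenius and nuclear norms agree.

For gradient flow, let $s$ be arc length and $G=\|\nabla\Psi\|_F$. For the flow (4), let $s=t$ and $G=\sum_\ell\|\nabla_\ell\Psi\|_F$. In both cases
$$\Psi'=G,\qquad\|D_\ell\|_*\le s,\qquad\langle D,\nabla\Psi\rangle\le sG.$$

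**Expansion.** Write $f=\sum_{S\subseteq\{1,\dots,L\}}f_S$, where the product $f_S$ has $D_\ell$ in the positions $\ell\in S$ and $A^0_\ell$ elsewhere. Let $m_S(x)$ be the maximum of $|f_S(x)|$ over $\max_\ell\|D_\ell\|_*\le1$.

We can isolate $f_S$ by giving the $D_\ell$ independent random signs and averaging $f$ against the product of the signs in $S$. Proposition 1 thus gives $\delta^{|S|}\,\mathbb E\,m_S(x)\le CF(\delta)$ for $\|x\|_2\le1$. Taking $\delta=\varepsilon_{|S|}$, or $\delta=0$ for empty $S$, yields $\mathbb E\,m_S(x)\le C\pi_{|S|}$.

Let $e=\min(S\cup\{L+1\})$. Then $m_S(x)$ is $\|A^0_{e-1}\cdots A^0_1x\|_2$ times an independent factor that does not involve $x$. The first factor is a scaled product of independent $\chi$ variables, so its $L^2$ and $L^1$ norms are comparable. By Jensen's and Markov's inequalities, with good probability,
$$m_S(b)+(\hat{\mathbb E}\,m_S^2)^{1/2}\le C\pi_{|S|}\quad\text{for all }S.\tag{8}$$
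Consequently, whenever $\max_\ell\|D_\ell\|_*\le\delta$,
$$q\le CF(\delta)^2,\qquad|\langle E,\nabla q\rangle|\le CF(\delta)H(\delta)\max_\ell\|E_\ell\|_*\quad\text{for all }E.\tag{9}$$

**Hypothesis (i).** By (8), $|\Psi(0)|\le C\pi_0$. Choose $e$ with $N_e=\rho_1$. At initialization, $\|\nabla_ef(b)\|_F=\|g_e\|_2\|x_{e-1}(b)\|_2$ is a product of independent variables of the form $\chi_d/\sqrt d$, multiplied by
$$\|b\|_2\prod_{\ell<e}\alpha_\ell\prod_{\ell>e}\sqrt{n_{\ell-1}/N_\ell}=\|b\|_2\,\pi_0\sqrt{N_e}=\|b\|_2\,\pi_1.$$
It is therefore at least $c\pi_1$ with good probability. For $s\le\varepsilon_2$, (8) and (9) give
$$G\ge c\pi_1-C\sum_{k\ge2}\pi_ks^{k-1}-CF(s)H(s)\ge\pi_1(c-Cs/\varepsilon_2-C\varepsilon_1).$$
This proves (i) for large $K$ and $m_0$.

**A nearby saddle of order $k$.** Suppose $\rho_k>1$. Let $u_1<\dots<u_k$ be the $k$ most prominent layers. Choose $v_j$ between $u_j$ and $u_{j+1}$ by Lemma 1(c), and put $v_0=0$ and $v_k=L$. Block $j$ consists of the matrices with indices $v_{j-1}+1,\dots,v_j$.

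With $e=u_j+1$, write the initial product of block $j$ as $PA^0_eP'$. For $j=1$, include the input $b$ in $P'$. The matrices $P$ and $P'$ are independent of $A_e^0$, and both have rank at most $n_{u_j}/\rho_k$.

Let $\Pi$ be the orthogonal projection onto the row space of $P$, and $\Pi'$ the one onto the range of $P'$. Set $X_e=\Pi A_e^0\Pi'$ in each block, and $X_\ell=0$ at all other positions. Chevet's inequality gives $\|X_\ell\|_*\le C\varepsilon_k$ with good probability. Since $P(A_e^0-X_e)P'=0$, all $k$ block products vanish at $\theta^0-X$.

**Hypothesis (ii).** Put $E=D+X$. For large $K$ we have $\|E_\ell\|_*,\|X_\ell\|_*\le\delta\le2\varepsilon_{k+1}$. By (7), we also have $\langle E,\nabla\Psi\rangle\le\delta G$.

Expand $f(b)=\sum_S\tilde f_S$ in $E$ around $\theta^0-X$. The term $\tilde f_S$ vanishes unless $S$ meets every block, which requires $|S|\ge k$. Hence
$$\langle E,\nabla f(b)\rangle-kf(b)=\sum_{|S|>k}(|S|-k)\tilde f_S.$$
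Multiplying out the factors $A^0_\ell-X_\ell$ writes $\tilde f_S$ as a sum of terms $f_{S'}$ with $S'\supseteq S$, evaluated at matrices of spectral norm at most $\delta$. By (8), the right side has absolute value at most
$$C\sum_{i>k}\pi_i\delta^i\le C\pi_{k+1}\delta^{k+1}.$$

By (9), both $q$ and $|\langle E,\nabla q\rangle|$ are at most $CF(\delta)^2$. This is also at most $C\pi_{k+1}\delta^{k+1}$, because $F(\delta)\le C\pi_k\delta^k\le C\delta$. None of these constants depends on $K$. Thus $\delta G\ge k\Psi-C\pi_{k+1}\delta^{k+1}$, which proves (ii).

**The time.** Lemma 2 now applies. Take $\gamma\le\kappa/2$, and take $m_0$ so large that $\varepsilon_1$ and $|\Psi(0)|$ are at most $\gamma/2$. The loss then falls by $\gamma$ no later than $s=s_*$.

For the flow (4), this gives $T_\gamma\le1$ and proves Theorem 4. For gradient flow, $\dot s=G\ge\kappa H(s)$, so (3) gives $T_\gamma\le C\tau$. Theorem 1 gives the reverse bound.

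**Feature learning at time $T_\gamma$.** Since $\int_0^sH\ge2^{-L}sH(s)$, at this time $sH(s)\le C\gamma$. Hence $F(s)\le C\gamma$ and $q\le C\gamma^2$. For small enough $\gamma$ it follows that, for every $\ell$,
$$\langle g_\ell,x_\ell(\bar x)\rangle=f(\bar x)=\Psi-q\ge\gamma/4.$$
The norms of $A_\ell$, $g_\ell$ and $x_\ell(\bar x)$ are all at most $C$, so they are all $\Theta(1)$. By (7), $\|\dot A_\ell\|_*=\Theta(1)$. Holding $\bar x$ fixed,
$$\langle g_\ell,\dot x_\ell(\bar x)\rangle=\sum_{i\le\ell}\|\nabla_i\Psi\|_F^2=\Theta(1).$$
Finally, $x_\ell(\bar x)=\hat{\mathbb E}[(y-f)x_\ell]$ and $\dot x_\ell(\bar x)=\hat{\mathbb E}[(y-f)\dot x_\ell]$. Cauchy–Schwarz gives the root mean square lower bounds. The upper bounds follow from those on $A_\ell$ and $\dot A_\ell$. ∎

### A.5 ReLU networks: proof of Theorem 3

The network consists of $p$ blocks, each passing through one wide layer. We first study a single block.

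**Lemma 3.** *Let $U\in\mathbb R^{M\times m}$ and $V\in\mathbb R^{m'\times M}$ have independent $\mathcal N(0,1/M)$ entries, with $m'\le m\le M$. Put $\varepsilon=\sqrt{m/M}$. With good probability, the following holds for all unit vectors $x$, all $\beta\in[\varepsilon,c]$ and all $z$ with $\|z-Ux\|_2\le\beta$. Writing $\Lambda=\operatorname{diag}(\mathbf 1_{z_i>0})$,*
$$\|\phi(z)\|_2\ge1/5,\qquad\|V\Lambda Ux\|_2\le C(\varepsilon+\beta^{8/7}).$$

*Proof.* Put $u=Ux$. By the VC bound, with good probability the empirical distribution function of the numbers $\sqrt M\,u_i$ is within $C\varepsilon$ of the Gaussian one, for all $x$. At least $M/10$ of these numbers then exceed one. This gives the first claim.

Write $\Lambda u=\phi(u)+v$. If $v_i\ne0$, then $|v_i|=|u_i|\le|z_i-u_i|$. Hence $\|v\|_2\le\beta$.

At most $CM\beta^{2/3}$ coordinates have $\sqrt M|u_i|\le\beta^{2/3}$. Every other coordinate has $|v_i|\le\sqrt M\beta^{-2/3}v_i^2$. So $v$ belongs to the deterministic set
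$$Z_\beta=\{v:\|v\|_2\le\beta,\ \|v\|_1\le C\sqrt M\beta^{4/3}\}.$$
Splitting the coordinates of $\omega$ at magnitude $\lambda=\beta^{-1/6}$ gives
$$w(Z_\beta)\le C\lambda\sqrt M\beta^{4/3}+\beta\sqrt{3M}/\lambda\le C\sqrt M\beta^{7/6}.$$
By Chevet, $\mathbb E\,r(VZ_\beta)\le C\beta^{7/6}$. The sum of $\beta^{-8/7}r(VZ_\beta)$ over dyadic $\beta\in[\varepsilon,1]$ therefore has bounded expectation. With good probability, $r(VZ_\beta)\le C\beta^{8/7}$ for all $\beta$ in this range.

The set $\{\phi(Ux):\|x\|_2=1\}$ has radius at most $\|U\|_*$ and Gaussian width at most $\|U\|_*\sqrt m$. Chevet then gives $\sup_x\|V\phi(Ux)\|_2\le C\varepsilon$ with good probability. ∎

We apply Lemma 2 with $\Psi=f$ and $G=\operatorname{dist}(0,\partial f)$, where $s$ is arc length, for as long as $f\le1/2$. Since $\partial\mathcal L=-(1-f)\partial f$, identity (2) gives $\Psi'=G$, and $\dot s=(1-f)G\ge G/2$. The prominences above one are among $M_p$ and the ratios $M_j/m$ for $j<p$.

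**Hypothesis (i).** Proposition 1 at $\delta=0$ bounds $|\Psi(0)|$. The last-layer component of every subgradient is $x_{L-1}^\top$, so $G\ge\|x_{L-1}\|_2$.

At initialization, hidden layer $\ell$ multiplies the norm of the signal by a factor distributed as $\alpha_\ell\|\phi(\omega)\|_2/\sqrt{n_\ell}$. For large $m_0$ this is at least $\alpha_\ell/2$ with good probability. Since $\alpha_1\cdots\alpha_{L-1}=\pi_1$, we get $\|x^0_{L-1}\|_2\ge2^{-L}\pi_1$.

In (6) with $\ell=L-1$, every ratio $N_e/n_v$ is at most $\rho_2$. At radius $\varepsilon_2/K$, (5) therefore gives $d_{L-1}\le C\pi_1/K$. Markov's inequality proves (i) for large $K$.

**Hypothesis (ii).** We may assume $f>0$. Consider one of the $k$ widest blocks. Let its current input be $x\ne0$ and its current matrices be $U+D_U$ and $V+D_V$. Put
$$z=(U+D_U)x,\qquad\Lambda=\operatorname{diag}(\mathbf 1_{z_i>0}),\qquad h=(V+D_V)\phi(z).$$
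Define the remainder $\psi=V\Lambda Ux-D_V\Lambda D_Ux$ and the direction
$$E_U=\Lambda D_U,\qquad E_V=D_V+\frac{\psi\,\phi(z)^\top}{\|\phi(z)\|_2^2}.$$
Let $E$ combine these directions over the $k$ blocks. Each of these blocks has $\sqrt{m/M_j}\le\varepsilon_k$. By homogeneity and Lemma 3 with $\beta=s+\varepsilon_k\le2/K$,
$$\|E\|_F\le s+C(\varepsilon_k+\beta^{8/7})\le\delta(1+K\delta^{1/7}).$$

Near $\theta$, the function $f$ is a continuous selection of multilinear maps. Each is obtained by freezing an activation pattern that agrees with the signs of all nonzero preactivations. So $\partial f$ lies in the convex hull of their gradients.

In the block above, any such pattern $\Lambda'$ satisfies $\Lambda'\Lambda=\Lambda$. The derivative of $h$ along $(E_U,E_V)$ is therefore
$$D_V\phi(z)+\psi+(V+D_V)\Lambda D_Ux=h.$$
Each frozen map is linear in $h$, so its derivative in this direction equals $f$. Summing over blocks gives $\langle\xi,E\rangle=kf$ for every $\xi\in\partial f$. Thus $\|E\|_F\,G\ge kf$, which proves (ii).

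By Lemma 2 and (3), the output reaches $\min(\kappa,1/2)$ within time $C\tau$. Initially it has magnitude at most $C\varepsilon_1\le C/\sqrt{m_0}$. For large $m_0$, the loss has therefore fallen by a constant $\gamma$. Theorem 1 supplies the matching lower bound. ∎
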